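# When Variance Reduction Improves on Muon: Tight Bounds for Every Noise Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao, Yu, Zou and Zhang showed that, under operator-norm smoothness and a covariance bound $\Sigma^2$, the stochastic complexity of Muon scales as $\|\Sigma\|_*^2\epsilon^{-4}$. In Euclidean optimization, variance reduction improves $\epsilon^{-4}$ to $\epsilon^{-3}$ in every dimension once the sample losses are smooth. We show that Muon's rate admits no such dimension-free improvement. Whenever $\epsilon\ge\|\Sigma\|_F$, it is optimal among all randomized one-pass algorithms on large enough matrices, including square ones, even if every sample loss is smooth. More generally, we determine the minimax complexity up to universal constants for every noise spectrum. At high accuracy it is governed by the Schatten-$2/3$ quasi-norm of $\Sigma$. For spectra $\sigma_i=i^{-\kappa}$ with $1<\kappa<3/2$, it is $\Theta(\epsilon^{-4\kappa/(2\kappa-1)})$, so every exponent between 3 and 4 occurs. A variance-reduced Muon method with a matrix-valued momentum parameter attains the bound.

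## 1 Introduction

Muon [10] updates a weight matrix along the polar factor of its momentum. Tao et al. [14] study it for objectives on $\mathbb R^{m\times n}$, $m\le n$, that are $L$-smooth in the operator norm and have initial gap $\Delta$. When the gradient noise satisfies $\mathbb E[NN^\top]\preceq\Sigma^2$, the number of samples Muon needs to reach a small nuclear gradient norm $\epsilon$ is of order

$$
\mathcal T_{\rm Muon}=\frac{L\Delta}{\epsilon^2}+\frac{\|\Sigma\|_*^2L\Delta}{\epsilon^4}.
$$

This bound contains no explicit dimension factor, which is what separates Muon from SGD in their analysis.

The natural way to improve it is variance reduction. A stochastic gradient in machine learning comes from a sample loss, which can be evaluated at several points. If these losses are smooth, Euclidean methods gain a factor of $\sigma/\epsilon$, where $\sigma^2$ is the variance. We ask how much of this gain survives in Muon's geometry, and which property of $\Sigma$ decides it.

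### 1.1 Smooth Samples and the Noise Spectrum

We keep the assumptions of [14] and add that the sample losses are $\bar L$-smooth in mean square, in the same pair of norms. Let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of $\Sigma$. The answer depends on the function

$$
\Gamma_\Sigma(\rho)=\min_{0\le k\le m}\bigg\{\rho\Big(\sum_{i\le k}\sigma_i^{2/3}\Big)^{3/2}+\Big(\sum_{i>k}\sigma_i\Big)^2\bigg\}.\tag{1}
$$

The first term is the cost of reducing variance in the $k$ noisiest directions. The second is the cost of plain averaging in the others. We prove that the minimax number of samples is of order

$$
\boxed{\ \mathcal T=\frac{L\Delta}{\epsilon^2}+\frac{\|\Sigma\|_*^2}{\epsilon^2}+\frac{L\Delta}{\epsilon^4}\,\Gamma_\Sigma\Big(\frac{\bar L\epsilon}{L}\Big).\ }\tag{2}
$$

Taking $k=0$ in (1) recovers Muon's rate.

### 1.2 Main Contributions

1. **A lower bound for all one-pass algorithms and every spectrum.** We prove that $\Omega(\mathcal T)$ samples are necessary (Theorem 6). Every sample loss in the hard instance is $\bar L$-smooth, and the algorithm may observe its value and all its derivatives. The matrices may be square.

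2. **A matching upper bound.** Variance-reduced Muon attains $O(\mathcal T)$ when it forgets past gradients at a different rate in each eigendirection of $\Sigma$ (Theorem 1). Up to logarithmic factors, the eigenvectors need not be known or even fixed (Proposition 2).

3. **The limits of improving on Muon.** For $\epsilon\ge\|\Sigma\|_F$, no improvement is possible. As $\epsilon\to0$, the complexity becomes $\bar L\Delta\|\Sigma\|_{2/3}\epsilon^{-3}$. Power-law spectra give all intermediate exponents (Section 5).

### 1.3 Comparison with Tao et al.

The Muon lower bound in [14] concerns one algorithm with constant hyperparameters, and one of its oracles reads the momentum buffer. It therefore does not restrict other algorithms, or problems with independent smooth samples. Our lower bound covers both. In exchange, it requires $n$ to be at least of order $L\Delta\epsilon^{-2}$ times a logarithm, whereas theirs holds in fixed dimension.

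**Organization.** Sections 2 and 3 give the background and the model. Section 4 states the bounds, and Section 5 derives their consequences. Complete proofs of the bounds are in the appendices.

## 2 Related Work

**Variance reduction.** SPIDER [7] and STORM [6] attain the Euclidean $\epsilon^{-3}$ rate under mean-squared smoothness. Several works combine such estimators with Muon and obtain the same exponent, sometimes up to logarithms [4, 11, 12, 13]. They measure noise in Euclidean terms, so the dimension enters through norm conversions. Our main estimator is STORM with its scalar parameter replaced by a matrix. Proposition 2 uses a binary-tree estimator in the style of Asi et al. [2].

**Euclidean lower bounds.** Building on the chains of Carmon et al. [3], Arjevani et al. [1] proved the $\epsilon^{-4}$ and $\epsilon^{-3}$ lower bounds. We use their multi-point query protocol and their idea of confining the noise smoothly to the first undiscovered link. Their $\epsilon^{-3}$ instance meets its smoothness bound in mean square. For rank-one $\Sigma$, our theorem gives that rate with individually smooth samples. We claim no priority for this special case.

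**Matrix lower bounds.** Hübler et al. [8] and Zhang and Lin [15] prove that Muon is optimal under a scalar moment bound on $\|N\|_*$, without assuming smooth samples. The former place independent chains in one matrix and treat zero-respecting algorithms. The latter treat randomized algorithms and square matrices, with an oracle that reveals one random row. They hide each link in a sign vector using $\tanh$ and $\log\cosh$, a technique they credit to Jin [9].

We borrow the independent chains, the row sampling and the sign encoding. We add an allocation across rows that is optimal for each spectrum, an oracle that keeps every sample smooth, and an embedding that lets independent chains share columns.

## 3 Preliminaries

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|$ for the Euclidean norm. We set $\|\Sigma\|_{2/3}=(\sum_i\sigma_i^{2/3})^{3/2}$. The polar factor of $M$ is $\operatorname{msign}(M)$. The letters $c,C$ denote positive universal constants that may change between occurrences. We often use

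$$
\|X\|_*\le\sum_{i=1}^m\|e_i^\top X\|,\qquad \|e_i^\top X\|\le\|X\|_{\rm op}.\tag{3}
$$

### 3.1 Matrix Optimization Geometry

Let $F:\mathbb R^{m\times n}\to\mathbb R$ be the objective, $W_0$ the initial point, and $f(\cdot,\xi)$ a differentiable sample loss. Write $N(W,\xi)=\nabla f(W,\xi)-\nabla F(W)$.

**Assumption 1 (Initial gap).** $F(W_0)-\inf F\le\Delta$.

**Assumption 2 (Matrix noise).** For all $W$, we have $\mathbb E N(W,\xi)=0$ and $\mathbb E[N(W,\xi)N(W,\xi)^\top]\preceq\Sigma^2$, where $\Sigma\succeq0$ is given.

**Assumption 3 (Smooth objective).** For all $W,W'$, we have $\|\nabla F(W)-\nabla F(W')\|_*\le L\|W-W'\|_{\rm op}$.

**Assumption 4 (Smooth samples).** For some $\bar L\ge L$ and all $W,W'$,

$$
\mathbb E\|\nabla f(W,\xi)-\nabla f(W',\xi)\|_*^2\le\bar L^2\|W-W'\|_{\rm op}^2.
$$

The first three are the assumptions of [14], specialized to independent samples. After a translation and a rotation of the rows, we may assume that $W_0=0$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Throughout, $\rho=\bar L\epsilon/L$ and $\Gamma=\Gamma_\Sigma(\rho)$.

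### 3.2 Algorithms and Evaluation Criterion

In each round, a *$K$-point algorithm* chooses $K$ matrices using its past observations and its own randomness. A fresh sample $\xi$ is then drawn, and the algorithm observes $\nabla f(\cdot,\xi)$ at those matrices. After $T$ rounds it returns a matrix $\widehat W$. It succeeds if $\mathbb E\|\nabla F(\widehat W)\|_*\le\epsilon$ on every admissible instance. Its complexity is the number of samples $T$.

The algorithm knows $L,\bar L,\Delta$ and $\Sigma$. It does not revisit earlier samples and, unlike in [1], does not observe exact values of $F$.

## 4 Tight Upper and Lower Bounds

### 4.1 Upper Bound

Define

$$
a_i=\min\{1,(\tau/\sigma_i)^{2/3}\},\qquad A=\operatorname{diag}(a_i),\qquad S=\sum_i\sigma_i\sqrt{a_i},\tag{4}
$$

with $a_i=1$ when $\sigma_i=0$. If $\|\Sigma\|_F\le\rho$, take $\tau=\infty$. Otherwise, by continuity, choose $\tau>0$ so that $\sum_i a_i^2\sigma_i^2=\rho^2$. Lemma 11 below shows that $S^2$ is within a factor of two of $\Gamma$.

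**Algorithm 1.** Set

$$
\eta=\frac{\epsilon}{2L},\qquad R=\Big\lceil\frac{8L\Delta}{\epsilon^2}\Big\rceil,\qquad b_0=1+\Big\lfloor\frac{64\|\Sigma\|_*^2}{\epsilon^2}\Big\rfloor,\qquad b=1+\Big\lfloor\frac{144S^2}{\epsilon^2}\Big\rfloor.
$$

Let $M_0$ be the average of $b_0$ sample gradients at $W_0$. For $t=1,\dots,R-1$, let $G_t(\cdot)$ be the average gradient of $b$ fresh samples, and set

$$
W_t=W_{t-1}-\eta\operatorname{msign}(M_{t-1}),\qquad
M_t=G_t(W_t)+(I-A)\big(M_{t-1}-G_t(W_{t-1})\big).
$$

Return a uniformly random member of $W_0,\dots,W_{R-1}$.

Noisier directions receive longer memory, and directions with $\sigma_i\le\tau$ receive none. When $A=I$, the method is minibatch Muon without momentum.

**Theorem 1 (Upper bound).** *Under Assumptions 1–4, for $0<\epsilon\le\sqrt{L\Delta}$, Algorithm 1 is a two-point algorithm that succeeds with $O(\mathcal T)$ samples.*

The experiments in [14] measure the spectrum at individual checkpoints, while Assumption 2 requires one envelope for all points. The next result needs only the pointwise information.

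**Proposition 2 (Moving eigenvectors).** *Replace the covariance bound in Assumption 2 by the condition that, at every $W$, the $i$-th largest eigenvalue of $\mathbb E[NN^\top]$ is at most $\sigma_i^2$ for all $i$. For $0<\epsilon\le\sqrt{L\Delta}$, a two-point algorithm that uses no eigenvectors succeeds with $O(\mathcal T\log^3(2L\Delta/\epsilon^2))$ samples.*

### 4.2 Lower Bound for a Single Row

We first construct a vector problem with $J$ links, each hidden in $h$ signs. Fix a nondecreasing $C^\infty$ function $\varphi$ that equals $0$ on $(-\infty,1/8]$ and $\pi/2$ on $[1/4,\infty)$. Put $\psi=\sin^2\varphi$.

For $x=(x_1,\dots,x_J)\in(\mathbb R^h)^J$ and $\theta\in(\{\pm1\}^h)^J$, define

$$
\mathsf t(x_j)=\frac1h\big(\tanh(\sqrt h\,x_{jr})\big)_{r\le h},\qquad q_j=\langle\theta_j,\mathsf t(x_j)\rangle,\qquad q_0=1.
$$

Thus $q_j\in[-1,1]$ measures how well $x_j$ agrees with the signs $\theta_j$. The objective is

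$$
H_\theta(x)=\frac1h\sum_{j,r}\log\cosh(\sqrt h\,x_{jr})-2\sum_{j=1}^J\psi(q_{j-1})(1+q_j).
$$

Noise enters through a function that is linear in a parameter $z\in(\mathbb R^h)^J$:

$$
Y_\theta(x;z)=2\sum_{j=1}^Jw_j\langle z_j,\mathsf t(x_j)\rangle,\qquad w_j=\psi(q_{j-1})\prod_{l=j}^J\big(1-\psi(q_l)\big).
$$

Fix $\nu,\gamma\in(0,1]$. A sample consists of a Bernoulli$(\nu)$ variable $\iota$ and independent signs $s_{jr}$ with means $\gamma\theta_{jr}$. Its loss is

$$
\widehat H(x)=H_\theta(x)-Y_\theta(x;\hat\theta-\theta),\qquad \hat\theta=\frac{\iota}{\nu\gamma}\,s.\tag{5}
$$

Since $\mathbb E\hat\theta=\theta$, we have $\mathbb E\widehat H=H_\theta$.

**Lemma 3 (Geometry of the chain).** *For all $J,h,\theta$:*

1. *$H_\theta(0)-\inf H_\theta\le4J$, and $\nabla H_\theta$ is $C$-Lipschitz.*
2. *The gradient and Hessian of $Y_\theta(\cdot;z)$ have Euclidean and operator norm, respectively, at most $C\|z\|_\infty$.*
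3. *If $q_J(x)<1/4$, then $\|\nabla H_\theta(x)\|\ge1/3$.*
4. *For each $j\le J$, there is a smooth function $\widehat H^{(j)}$, determined by $\theta_1,\dots,\theta_{j-1}$ and $\hat\theta_1,\dots,\hat\theta_j$, that equals $\widehat H$ on the open set where $q_l<1/8$ for all $l\ge j$.*

**Lemma 4 (Slow progress).** *Let $\theta$ be uniform. Consider a $K$-point algorithm that observes the values and all derivatives of the losses (5) for $T$ rounds. It may also know all the variables $\iota$ and further side information, provided these are jointly independent of $\theta$ and the signs $s$. If*

$$
T\le\frac{J}{4096\,\nu\gamma^2},\qquad h\ge512\log\big(8J(KT+1)\big),
$$

*then its output satisfies $\mathbb E\|\nabla H_\theta(\hat x)\|\ge1/6$.*

### 4.3 Lower Bound for Matrices

We give each row its own chain. The nuclear norm must then add up the gradients of the rows, although the rows share columns. The following embedding guarantees this.

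**Lemma 5 (Row embedding).** *There are universal $C_0,c_0>0$ such that, if $n\ge\max\{m,C_0d\}$, there exist $U_1,\dots,U_m\in\mathbb R^{n\times d}$ with $\|U_i\|_{\rm op}\le3$ and*

$$
\Big\|\sum_ie_i(U_ig_i)^\top\Big\|_*\ge c_0\sum_i\|g_i\|\qquad\text{for all }g_1,\dots,g_m\in\mathbb R^d.
$$

**Theorem 6 (Lower bound).** *There are universal $c,C>0$ with the following property. Fix $\Sigma\succeq0$, $0<L\le\bar L$, $\Delta>0$ and $K\ge1$. Suppose that*

$$
0<\epsilon\le c\sqrt{L\Delta},\qquad n\ge\max\Big\{m,\ C\frac{L\Delta}{\epsilon^2}\log(2K\mathcal T)\Big\}.\tag{6}
$$

*For every $K$-point algorithm using $T\le c\mathcal T$ samples, there is an instance satisfying Assumptions 1–4 on which $\mathbb E\|\nabla F(\widehat W)\|_*>\epsilon$. Every sample of this instance satisfies*

$$
\|\nabla f(W,\xi)-\nabla f(W',\xi)\|_*\le\bar L\|W-W'\|_{\rm op}\qquad\text{for all }W,W'.\tag{7}
$$

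*The conclusion remains true if the algorithm observes the value and all derivatives of the sample loss at its query points.*

*Proof sketch.* Give row $i$ a chain with smoothness $L_i$ and parameters $\nu_i,\gamma_i$. Each link then takes about $1/(\nu_i\gamma_i^2)$ samples to learn. When the row is selected, it adds about $L_i/(\nu_i\gamma_i)$ to the smoothness constant of the sample. We group the rows and select at most one from each group, so these contributions always total $O(\bar L)$. Chain lengths proportional to the numbers $a_i$ in (4) make all rows equally slow. Lemma 5 adds their remaining gradients. Appendix B gives the full proof.

### 4.4 Tight Complexity Characterization

Theorems 1 and 6 combine as follows.

**Theorem 7 (Tight complexity).** *For $K\ge2$ and under (6), the minimax sample complexity under Assumptions 1–4 is $\Theta(\mathcal T)$. It has the same order if Assumption 4 is strengthened to (7).*

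The table compares the leading stochastic terms, omitting a common factor $L\Delta$ and taking $\bar L=L$. Here $\sigma_{\rm nuc}^2$ bounds $\mathbb E\|N\|_*^2$.

| Reference | Noise | Smooth samples | Lower bound covers | Rate |
|---|---|---|---|---|
| [1], Euclidean | $\sigma^2$ | in mean square | randomized methods | $\sigma\epsilon^{-3}$ |
| [8] | $\sigma_{\rm nuc}^2$ | not assumed | zero-respecting methods | $m\sigma_{\rm nuc}^2\epsilon^{-4}$ |
| [15] | $\sigma_{\rm nuc}^2$ | not assumed | randomized methods | $m\sigma_{\rm nuc}^2\epsilon^{-4}$ |
| [14] | $\Sigma^2$ | not assumed | Muon | $\Vert\Sigma\Vert_*^2\epsilon^{-4}$ |
| **Theorem 7** | $\Sigma^2$ | every sample | randomized methods | $\Gamma_\Sigma(\epsilon)\epsilon^{-4}$ |

## 5 When and Why Variance Reduction Helps

Throughout this section, assume (6) and $K\ge2$.

**Corollary 8 (When Muon's rate cannot be improved).** *The minimax complexity is at least*

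$$
c\,\mathcal T_{\rm Muon}\cdot\min\Big\{1,\frac{\bar L\epsilon}{L\|\Sigma\|_F}\Big\}.
$$

*In particular, it is $\Theta(\mathcal T_{\rm Muon})$ whenever $\epsilon\ge\|\Sigma\|_F$.*

*Proof.* Apply Lemma 11(1) with $y_i=\sigma_i\min\{1,\rho/\|\Sigma\|_F\}$. It gives $2\Gamma\ge\|\Sigma\|_*^2\min\{1,\rho/\|\Sigma\|_F\}$. Also $\Gamma\le\|\Sigma\|_*^2$. ∎

In terms of the spectral concentration $\chi(\Sigma)=m\|\Sigma\|_F^2/\|\Sigma\|_*^2$ of [14], the condition $\epsilon\ge\|\Sigma\|_F$ reads

$$
\frac{\|\Sigma\|_*^2}{\epsilon^2}\le\frac m{\chi(\Sigma)}.
$$

The left side is the number of samples Muon averages. The right side is the effective rank of the noise. Variance reduction can help only when the former exceeds the latter. The reason is that averaging matrices with orthogonal row and column spaces produces no cancellation in the nuclear norm.

In particular, fix $L=\bar L$, $\Delta$ and $\|\Sigma\|_*>0$. For every small $\epsilon$, isotropic noise on sufficiently large square matrices forces $\Omega(\epsilon^{-4})$ samples. No guarantee depending only on these parameters can have a smaller exponent.

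**Corollary 9 (High accuracy).** *For fixed $\Sigma\ne0$, $L,\bar L,\Delta$ and all sufficiently small $\epsilon$, the minimax complexity is $\Theta(\bar L\Delta\|\Sigma\|_{2/3}\epsilon^{-3})$.*

*Proof.* For small $\rho$, the minimum in (1) is attained at $k=\operatorname{rank}\Sigma$. The two $\epsilon^{-2}$ terms in (2) are then of lower order. ∎

Thus $\|\Sigma\|_*$ and $\chi(\Sigma)$ do not determine the gain. The spectra $(1,0,\dots,0)$ and $(1,1/m,\dots,1/m)$ have comparable nuclear and Frobenius norms. Their high-accuracy complexities differ by a factor of order $\sqrt m$.

**Corollary 10 (Power laws).** *Let $L=\bar L=\Delta=1$, $m=n$, and $\sigma_i=i^{-\kappa}$ with $\kappa>1$. Up to constants depending on $\kappa$, the minimax complexity is*

$$
\begin{cases}
\epsilon^{-4\kappa/(2\kappa-1)},&1<\kappa<3/2,\\
\epsilon^{-3}\log^{3/2}(1/\epsilon),&\kappa=3/2,\\
\epsilon^{-3},&\kappa>3/2.
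\end{cases}
$$

*Proof.* The first term in (1) increases with $k$ and the second decreases. For $1\le k\le m/2$, the second has order $k^{2-2\kappa}$. In the three cases, the first has order $\epsilon k^{3/2-\kappa}$, $\epsilon\log^{3/2}(2k)$ and $\epsilon$.

In the first case the terms balance at $k\asymp\epsilon^{-2/(2\kappa-1)}$. In the second they balance at $k\asymp\epsilon^{-1}\log^{-3/2}(1/\epsilon)$. Both values are allowed by (6). In the third case, take $k=m$. Substituting into (2) gives the rates. ∎

## 6 Conclusion

The rate that Tao et al. establish for Muon remains optimal in the presence of smooth samples until the target accuracy falls below $\|\Sigma\|_F$. Beyond that point, the possible improvement is determined by the split of the spectrum in (1). These are worst-case statements for one-pass algorithms and large $n$. They leave open the complexity when $n$ is fixed, when old samples can be revisited, or when exact objective values are available.

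## Appendix A. Analysis of the Upper Bounds

**Lemma 11 (Spectral allocation).** *The quantities in (1) and (4) satisfy:*

1. *If $0\le y_i\le\sigma_i$ and $\|y\|\le\rho$, then $(\sum_i\sqrt{\sigma_iy_i})^2\le2\Gamma$.*
2. *$\sum_ia_i^2\sigma_i^2\le\rho^2$ and $\rho^2\sum_{a_i<1}a_i^{-1}\le S^2$.*
3. *$\Gamma/2\le S^2\le2\Gamma$.*

### A.1 Proof of Theorem 1

**Step 1: Descent.** We follow the usual argument for normalized steps [5]. Put $E_t=M_t-\nabla F(W_t)$, and define $W_R$ by one further update. Norm duality gives

$$
\langle\nabla F(W_t),\operatorname{msign}(M_t)\rangle\ge\|M_t\|_*-\|E_t\|_*\ge\|\nabla F(W_t)\|_*-2\|E_t\|_*.
$$

By Assumption 3,

$$
F(W_{t+1})\le F(W_t)-\eta\|\nabla F(W_t)\|_*+2\eta\|E_t\|_*+L\eta^2/2.
$$

Since $\Delta/(\eta R)\le\epsilon/4$ and $L\eta/2=\epsilon/4$, summing gives

$$
\mathbb E\|\nabla F(\widehat W)\|_*\le\frac\epsilon2+\frac2R\sum_{t<R}\mathbb E\|E_t\|_*.\tag{8}
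$$

**Step 2: Estimation error.** Write $N_t=G_t-\nabla F$ and $D_t=N_t(W_t)-N_t(W_{t-1})$. Unrolling the recursion gives

$$
E_t=(I-A)^tE_0+\sum_{u=1}^t(I-A)^{t-u}AN_u(W_u)+\sum_{u=1}^t(I-A)^{t-u+1}D_u.
$$

Both sums have martingale difference terms. We bound the three parts row by row, using (3).

The first has expected nuclear norm at most $\|\Sigma\|_*/\sqrt{b_0}\le\epsilon/8$.

Row $i$ of the second has second moment at most

$$
\frac{a_i^2\sigma_i^2}{b\,(1-(1-a_i)^2)}\le\frac{a_i\sigma_i^2}b.
$$

This part therefore contributes at most $S/\sqrt b$.

For the third, put $d_i=R^{-1}\sum_u\mathbb E\|e_i^\top D_u\|^2$. Assumption 4 and $\|\cdot\|_F\le\|\cdot\|_*$ give $\sum_id_i\le\bar L^2\eta^2/b=\rho^2/(4b)$. Row $i$ of this part vanishes if $a_i=1$. Otherwise its second moment, averaged over $t$, is at most $d_i/a_i$. By Cauchy–Schwarz and Lemma 11(2), the average contribution is at most

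$$
\sum_{a_i<1}\sqrt{d_i/a_i}\le\frac{S}{2\sqrt b}.
$$

The last two contributions total at most $\epsilon/8$, so (8) proves success. The sample count is at most $b_0+Rb=O(\mathcal T)$ by Lemma 11(3). ∎

### A.2 Proof of Proposition 2

Keep $\eta$, $R$, $M_0$, the polar update and the output rule. Put $\ell=\lceil\log_2R\rceil$ and $b'=1+\lfloor2048\ell^2\Gamma/\epsilon^2\rfloor$. For $t\ge1$, let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$. Using $2^jb'$ fresh samples, set

$$
M_t=M_{t'}+G_t(W_t)-G_t(W_{t'}).
$$

The error in $M_t$ is the initial error plus the errors of at most $\ell$ such increments.

For a random matrix $X$, applying (3) in an eigenbasis of $\mathbb E XX^\top$ gives $\mathbb E\|X\|_*\le\operatorname{tr}[(\mathbb E XX^\top)^{1/2}]$. Hence the expected initial error is still at most $\epsilon/8$.

Condition on the past. Let $\lambda_1^2\ge\lambda_2^2\ge\cdots$ be the eigenvalues of $\mathbb E DD^\top$ for $D=N(W_t,\xi)-N(W_{t'},\xi)$, padded with zeros. This matrix is at most twice the sum of the two pointwise covariances. Weyl's inequality gives $\lambda_{2i}\le\lambda_{2i-1}\le2\sigma_i$, and Assumption 4 gives $\|\lambda\|\le2^j\rho$. Thus $y_i=\lambda_{2i-1}/2^{j+1}$ is admissible in Lemma 11(1), and

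$$
\sum_i\lambda_i\le2\sum_i\sqrt{2\sigma_i\lambda_{2i-1}}\le4\cdot2^{j/2}\sqrt{2\Gamma}.
$$

Each increment therefore has expected nuclear error at most $\sqrt{32\Gamma/b'}\le\epsilon/(8\ell)$, and (8) proves success. Each value of $j$ costs at most $Rb'$ samples, so the total is at most $b_0+R\ell b'$. ∎

### A.3 Proof of Lemma 11

For every $k$, Hölder's inequality on the first $k$ terms gives

$$
\sum_i\sqrt{\sigma_iy_i}\le\rho^{1/2}\Big(\sum_{i\le k}\sigma_i^{2/3}\Big)^{3/4}+\sum_{i>k}\sigma_i.
$$

Squaring proves part 1. The first inequality of part 2 holds by the choice of $\tau$. Taking $y_i=a_i\sigma_i$ then gives $S^2\le2\Gamma$.

If $\tau=\infty$, the sum over $a_i<1$ is empty and $\Gamma\le\|\Sigma\|_*^2=S^2$. Otherwise, let $k$ be the number of indices with $\sigma_i>\tau$. Since $\sigma_ia_i^{3/2}=\min\{\sigma_i,\tau\}$,

$$
\rho^2=\sum_ia_i^2\sigma_i^2\le\tau S,\qquad
\sum_{i\le k}a_i^{-1}=\tau^{-2/3}\sum_{i\le k}\sigma_i^{2/3}\le\frac S\tau.
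$$

Multiplying these bounds completes part 2. They also give $\rho(\sum_{i\le k}\sigma_i^{2/3})^{3/2}\le S^2$. Finally, $\sum_{i>k}\sigma_i\le S$, so $\Gamma\le2S^2$. ∎

## Appendix B. Analysis of the Lower Bound

### B.1 Proof of Theorem 6

It suffices, for $\epsilon\le\sqrt{L\Delta}$, to construct a distribution of instances with parameters $(CL,C\bar L,C\Delta,C\Sigma)$ on which $T\le c\mathcal T$ samples leave expected gradient norm at least $c\epsilon$. Dividing the losses by $C$ restores the parameters. Applying this result with a large constant multiple of $\epsilon$ then proves the theorem, because that substitution decreases $\mathcal T$ by at most a constant factor. Averaging gives a fixed hard instance for each algorithm.

Put $\Lambda=L\Delta/\epsilon^2\ge1$ and $B=S^2/\epsilon^2$. By Lemma 11,

$$
\mathcal T\le\Lambda+\|\Sigma\|_*^2/\epsilon^2+2\Lambda B.\tag{9}
$$

Steps 1–4 force the last term, and Step 5 forces the other two. In Steps 1–4 we may assume

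$$
B\ge1,\qquad \Lambda S^2\ge4\|\Sigma\|_*^2,\tag{10}
$$

since otherwise the last term is at most a constant multiple of the others.

Set $h=\lceil512\log(8\Lambda(K\mathcal T+1))\rceil$ and $d=\lfloor\Lambda\rfloor h$. By (6), Lemma 5 provides matrices $U_i$ for this $d$.

**Step 1: Allocation across rows.** Let $\omega_i=\sigma_i\sqrt{a_i}/S$, so that $\sum_i\omega_i=1$. We use the rows

$$
\mathcal I=\{i:\sigma_i>0,\ a_i\Lambda\ge1\}.
$$

By (10), the other rows have total weight at most $\|\Sigma\|_*/(S\sqrt\Lambda)\le1/2$. For $i\in\mathcal I$, set

$$
\epsilon_i=\epsilon\omega_i,\qquad L_i=La_i\omega_i,\qquad J_i=\lfloor a_i\Lambda\rfloor,\qquad p_i=\frac{a_i}B=\frac{\epsilon_i^2}{\sigma_i^2},
$$

$$
\delta_i=\frac{a_i\sigma_i}\rho,\qquad \nu_i=\max\{p_i,\delta_i^2\},\qquad \gamma_i=\sqrt{p_i/\nu_i}.
$$

Lemma 11(2) gives $\sum_i\delta_i^2\le1$. Together with $B\ge1$, this gives $\nu_i,\gamma_i\in(0,1]$. Also $\sum_iL_i\le L$ and $L_i=\bar L\delta_i\sqrt{p_i}$.

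Define the load of row $i$ by

$$
\mu_i=\frac{L_i}{\nu_i\gamma_i}=\frac{\bar L\delta_i}{\sqrt{\nu_i}}.
$$

Then

$$
\mu_i\le\bar L,\qquad \sum_i\nu_i\mu_i=\sum_i\max\{L_i,\bar L\delta_i^2\}\le2\bar L.\tag{11}
$$

**Step 2: Selecting rows.** Sort $\mathcal I$ by decreasing load. Cut the list greedily into maximal consecutive groups with $\sum\nu_i\le1$. A sample selects at most one row from each group, choosing row $i$ with probability $\nu_i$. Different groups are independent. Let $\iota^i$ indicate that row $i$ is selected.

Any two consecutive groups have total $\nu$-mass greater than one. The largest load in a group after the second is therefore at most $\sum\nu_i\mu_i$ over the preceding two groups. By (11), every sample satisfies

$$
\sum_i\iota^i\mu_i\le2\bar L+2\sum_i\nu_i\mu_i\le6\bar L.\tag{12}
$$

**Step 3: The instance and its admissibility.** Draw independent uniform arrays $\theta^i$ with $J_i$ links, once and for all. Let $\widehat H_i$ be the loss (5) with parameters $\theta^i,\nu_i,\gamma_i$ and indicator $\iota^i$. The sample signs are independent across rows and independent of the selections. Keep only the first $J_ih$ columns of $U_i$, and define

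$$
x^i(W)=\frac{L_i}{\epsilon_i}U_i^\top W^\top e_i,\qquad
f(W,\xi)=\sum_{i\in\mathcal I}\frac{\epsilon_i^2}{L_i}\widehat H_i(x^i(W)),\qquad F=\mathbb E_\xi f.
$$

Row $i$ of $\nabla f$ is $\epsilon_i(U_i\nabla\widehat H_i(x^i))^\top$. We verify the assumptions for every fixed choice of the $\theta^i$.

*Gap.* By Lemma 3(1), the gap is at most $4\sum_iJ_i\epsilon_i^2/L_i\le4\Delta\sum_i\omega_i\le4\Delta$.

*Smoothness.* By Lemma 3(1) and (3), the smoothness constant of $F$ is at most $C\sum_iL_i\le CL$. We also have $\|\hat\theta^i-\theta^i\|_\infty\le1+\iota^i/(\nu_i\gamma_i)$. Lemma 3(2) and (12) bound the smoothness constant of every sample by

$$
C\sum_i(L_i+\iota^i\mu_i)\le C\bar L.
$$

*Covariance.* For a group $g$, let $Z_g$ have rows $\epsilon_i(U_i\nabla Y_{\theta^i}(x^i;\hat\theta^i))^\top$ for $i\in g$, and zero rows elsewhere. Since $Y$ is linear in its second argument, $N=-\sum_g(Z_g-\mathbb EZ_g)$. The $Z_g$ are independent. Each has at most one nonzero row, so $Z_gZ_g^\top$ is diagonal. By Lemma 3(2),

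$$
\mathbb E NN^\top\preceq\sum_g\mathbb E Z_gZ_g^\top\preceq C\sum_{i\in\mathcal I}\frac{\epsilon_i^2}{\nu_i\gamma_i^2}e_ie_i^\top\preceq C\Sigma^2.
$$

**Step 4: The remaining gradient.** Suppose $T\le\min\{\mathcal T,\Lambda B/8192\}$. For every $i\in\mathcal I$,

$$
\frac{J_i}{\nu_i\gamma_i^2}\ge\frac{a_i\Lambda}{2p_i}=\frac{\Lambda B}2.
$$

Apply Lemma 4 to row $i$, treating all selections and all data of the other rows as side information. It gives $\mathbb E\|\nabla H_{\theta^i}(x^i(\widehat W))\|\ge1/6$. By Lemma 5,

$$
\mathbb E\|\nabla F(\widehat W)\|_*\ge\frac{c_0}6\sum_{i\in\mathcal I}\epsilon_i\ge\frac{c_0\epsilon}{12}.
$$

**Step 5: The other two terms.** For the term $\Lambda$, use one row with $\epsilon_1=\epsilon$, $L_1=L$, $J_1=\lfloor\Lambda\rfloor$ and $\nu_1=\gamma_1=1$. Then $\hat\theta=\theta$, so there is no noise. Lemmas 3–5 show that $c\Lambda$ rounds leave expected gradient norm at least $c\epsilon$.

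The term $\|\Sigma\|_*^2/\epsilon^2$ exceeds $\Lambda$ only if $\gamma:=\epsilon/\|\Sigma\|_*<1$. In that case, take uniform $\theta\in\{\pm1\}^m$, independent sample signs with $\mathbb Es_i=\gamma\theta_i$, and

$$
f(W,\xi)=\sum_i\frac{\sigma_i}{\|\Sigma\|_*}\Big(\frac L2W_{ii}^2-\frac\epsilon\gamma s_iW_{ii}\Big).
$$

Every sample is $L$-smooth, the gap is $\epsilon^2/(2L)\le\Delta$, and the noise covariance is at most $\Sigma^2$. Let $\bar\theta_i$ be the posterior mean of $\theta_i$ given all $T$ samples. Since $|y-\epsilon|+|y+\epsilon|\ge2\epsilon$ for all real $y$,

$$
\mathbb E|L\widehat W_{ii}-\epsilon\theta_i|\ge\epsilon(1-\mathbb E|\bar\theta_i|)\ge\epsilon(1-\gamma\sqrt T).
$$

The last step is (13) below. The gradient is diagonal, so its expected nuclear norm is at least $\epsilon/2$ for $T\le1/(4\gamma^2)$.

Choosing the hardest of the three constructions and using (9) completes the proof. ∎

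### B.2 Proofs of Supporting Lemmas

**Proof of Lemma 3.** Dots denote derivatives along a line in direction $u=(u_1,\dots,u_J)$. The function $\tanh$ and its first two derivatives are bounded by one. Hence $y_j=\langle z_j,\mathsf t(x_j)\rangle$ satisfies

$$
|y_j|\le\|z\|_\infty,\qquad |\dot y_j|\le\|z\|_\infty\|u_j\|,\qquad |\ddot y_j|\le\|z\|_\infty\|u_j\|^2.
$$

In particular, $\sum_j\dot q_j^2\le\|u\|^2$ and $\sum_j|\ddot q_j|\le\|u\|^2$.

*Part 1.* We have $H_\theta(0)\le0$ and $H_\theta\ge-4J$. On $[-1,1]^J$, the function $\Phi(q)=2\sum_j\psi(q_{j-1})(1+q_j)$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The chain rule gives $|\ddot\Phi|\le C\|u\|^2$. The Hessian of the $\log\cosh$ term lies between $0$ and $I$.

*Part 2.* Put $\phi_l=\varphi(q_l)$ and consider the unit vector

$$
v=\bigotimes_{l=1}^J(\cos\phi_l,\sin\phi_l).
$$

Its squared entries form the law of independent bits with means $\psi(q_l)$. The weight $w_j$ is the probability that the last one occurs at position $j-1$, where position zero means that all bits vanish. These events are disjoint, so $w_j=\|P_jv\|^2$ for mutually orthogonal coordinate projections $P_j$.

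Let $v^{(l)}$ and $v^{(l,l')}$ be obtained by rotating the indicated factors through a right angle. Together with $v$, these vectors are orthonormal, and

$$
\dot v=\sum_l\dot\phi_lv^{(l)},\qquad
\ddot v=\sum_l\ddot\phi_lv^{(l)}-\sum_l\dot\phi_l^2\,v+2\sum_{l<l'}\dot\phi_l\dot\phi_{l'}v^{(l,l')}.
$$

Thus $\|\dot v\|\le C\|u\|$ and $\|\ddot v\|\le C\|u\|^2$. By Cauchy–Schwarz,

$$
\sum_jw_j\le1,\qquad\sum_j|\dot w_j|\le2\|\dot v\|,\qquad\sum_j|\ddot w_j|\le2\|\dot v\|^2+2\|\ddot v\|.
$$

The product rule applied to $Y_\theta=2\sum_jw_jy_j$ proves the claim.

*Part 3.* Let $j$ be the first index with $q_j<1/4$. Then $\psi(q_{j-1})=1$, and $\psi'\ge0$ gives $\partial_j\Phi\ge2$. Put $\zeta_r=\theta_{jr}\tanh(\sqrt h\,x_{jr})$. Whenever $\zeta_r\le1/2$,

$$
-\sqrt h\,\theta_{jr}\,\partial_{jr}H_\theta=(\partial_j\Phi)(1-\zeta_r^2)-\zeta_r\ge1+(1-2\zeta_r)(1+\zeta_r)\ge1.
$$

The $\zeta_r$ lie in $[-1,1]$ and have average below $1/4$. At least $h/6$ of them are therefore at most $1/2$. Hence $\|\nabla H_\theta\|^2\ge1/6$.

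*Part 4.* On the stated set, $\psi(q_l)=0$ for all $l\ge j$. In both $\Phi$ and $Y_\theta$, terms with index above $j$ vanish, and terms with index below $j$ involve only links before $j$. Since $w_j=\psi(q_{j-1})$, the two terms of $\widehat H$ with index $j$ sum to

$$
-2\psi(q_{j-1})\big(1+\langle\hat\theta_j,\mathsf t(x_j)\rangle\big).
$$

The resulting formula does not involve $\theta_j,\dots,\theta_J$. It defines $\widehat H^{(j)}$ on the whole space. ∎

**Proof of Lemma 4.** *One link.* Suppose a uniform sign is observed through $k$ independent signs of bias $\gamma$. The expected absolute value of its posterior mean $\bar\theta$ equals the total variation distance between the two possible laws of the observations. Their Hellinger affinity is $(1-\gamma^2)^{k/2}$. Therefore

$$
\mathbb E|\bar\theta|\le\sqrt{1-(1-\gamma^2)^k}\le\gamma\sqrt k.\tag{13}
$$

Put $Q=\lceil1/(1024\gamma^2)\rceil$. Suppose $y\in[-1,1]^h$ depends on $\theta_j$ only through $k\le Q-1$ such copies. Then

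$$
\frac1h\langle\theta_j,y\rangle\le\frac1h\sum_r|\bar\theta_{jr}|+\frac1h\sum_r(\theta_{jr}-\bar\theta_{jr})y_r.
$$

The terms of the first sum are independent, lie in $[0,1]$, and have means at most $1/32$. Given the observations, the terms of the second are independent and centered, with ranges of length at most two. By Hoeffding's inequality, each average reaches $1/16$ with probability at most $e^{-h/512}$. Thus

$$
\mathbb P\big(\langle\theta_j,y\rangle/h\ge1/8\big)\le2e^{-h/512}.\tag{14}
$$

*The whole run.* Count the output as a query in round $T+1$. Define

$$
k_t=\sum_{u<t}\iota_u,\qquad j_t=1+\lfloor k_t/Q\rfloor.
$$

Markov's inequality gives $\mathbb P(k_{T+1}\ge JQ)\le\nu T/(JQ)\le1/4$. Condition on the indicators, the side information and the algorithm's randomness, and suppose $k_{T+1}<JQ$. The sequence $j_t\le J$ is now deterministic, and the law of $\theta$ and the signs is unchanged.

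Consider an auxiliary run in which round $t$ is answered using $\widehat H^{(j_t)}$. In this run, a query in round $t$ depends on $\theta_{j_t}$ only through $k_t-(j_t-1)Q\le Q-1$ noisy copies. It is independent of all later links.

By (14) and a union bound, every query of every round $t$ has $q_l<1/8$ for all $l\ge j_t$, except with probability

$$
2J(KT+1)e^{-h/512}\le1/4.
$$

Outside this exceptional event, Lemma 3(4) and induction show that the true and auxiliary runs coincide. The true output therefore has $q_J<1/8$ with probability at least $1/2$. Lemma 3(3) completes the proof. ∎

**Proof of Lemma 5.** Give the $U_i$ independent $\mathcal N(0,1/n)$ entries. We use two standard facts. A standard Gaussian $k\times n$ matrix has expected operator norm at most $\sqrt k+\sqrt n$. A $1$-Lipschitz function of standard Gaussians has variance at most one and one-sided tails $e^{-t^2/2}$ about its mean. In particular, $\max_i\|U_i\|_{\rm op}\le3$ except with probability $ne^{-n/2}$.

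Fix $k$ distinct indices and a unit vector $u_i\in\mathbb R^d$ for each. The matrix $Z$ with rows $(U_iu_i)^\top$ has independent $\mathcal N(0,1/n)$ entries. Since $\|Z\|_F^2\le\|Z\|_*\|Z\|_{\rm op}$,

$$
\frac k2\le k-\frac1n\le(\mathbb E\|Z\|_F)^2\le\mathbb E\|Z\|_*\,\mathbb E\|Z\|_{\rm op}\le2\,\mathbb E\|Z\|_*.
$$

The nuclear norm is $\sqrt k$-Lipschitz in the Frobenius norm, so $\mathbb P(\|Z\|_*\le k/8)\le e^{-kn/128}$.

Take a $1/48$-net of the unit sphere in $\mathbb R^d$ with at most $97^d$ points. A union bound over all index sets and net points bounds the total failure probability by

$$
ne^{-n/2}+\sum_{k\ge1}\big(n\,97^de^{-n/128}\big)^k.
$$

This is less than one when $C_0$ is large. Fix a successful outcome. Replacing net points by arbitrary unit vectors changes the nuclear norm by at most $3k/48$. Hence every such $Z$ satisfies $\|Z\|_*\ge k/16$ and $\|Z\|_F\le3\sqrt k$.

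Let $s_r$ denote the $r$-th largest singular value, and put $r(k)=\lceil k/96^2\rceil$. Then

$$
\frac k{16}\le\sqrt{r(k)-1}\,\|Z\|_F+k\,s_{r(k)}(Z)\le\frac k{32}+k\,s_{r(k)}(Z),
$$

so $s_{r(k)}(Z)\ge1/32$.

Finally, let $X=\sum_ie_i(U_ig_i)^\top$, and order the rows so that $\|g_1\|\ge\dots\ge\|g_m\|$. Its first $k$ rows have the form $\operatorname{diag}(\|g_1\|,\dots,\|g_k\|)Z$. Therefore $s_{r(k)}(X)\ge\|g_k\|/32$. Each value of $r(k)$ occurs at most $96^2$ times. Summing over $k$ proves the lemma with $c_0=1/(32\cdot96^2)$. ∎

## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
2. H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.
3. Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
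4. D. Chang, Y. Liu and G. Yuan. On the convergence of Muon and beyond. Preprint, 2025.
5. A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
6. A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
7. C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
8. F. Hübler, T. Pethick and S. Sra. Free heavy-tailed lunch for Muon: a theoretical justification of empirical success. arXiv:2606.14560, 2026.
9. Jin, 2026. Sign-encoding construction, as cited and described in [15, Section 3.1].
10. K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. 2024.
11. Y. Liu, A. Yuan and Q. Gu. MARS-M: when variance reduction meets matrices. Preprint, 2025.
12. X. Qian, H. Rammal, D. Kovalev and P. Richtárik. Muon is provably faster with momentum variance reduction. Preprint, 2025.
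13. M.-E. Sfyraki and J.-K. Wang. Lions and Muons: optimization via stochastic Frank–Wolfe. Preprint, 2025.
14. H. Tao, D. Yu, D. Zou and L. Zhang. When and why Muon wins: a complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
15. J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
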